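# Marginal Integration for Varying Coefficients: A Block-Deletion Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Härdle and Park (2002) stated a central limit theorem for the marginal integration estimator of a varying coefficient under geometric β-mixing. I prove a corrected version by deleting short blocks of observations, without a matrix series or U-statistics. To their assumptions I add moment, nonsingularity and joint dependence conditions of the kind their argument uses implicitly. For every bandwidth sequence they allow, the estimator is then asymptotically normal about a nonrandom centre, with their rate and variance. Their bias formula is proved under three further conditions, on design smoothness, bandwidths and near ties. Counterexamples show that none of the three can be dropped, so the theorem is false as printed.

KEY WORDS: Absolute regularity; Efron–Stein inequality; Local polynomial; Marginal integration; Stability

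## 1 INTRODUCTION

Varying coefficient models retain the interpretability of linear regression while letting each slope depend on a covariate. The model of Hastie and Tibshirani (1993) is

$$Y_i=\sum_{s=1}^d f_s(X_{is})T_{is}+\sigma(\mathbf X_i,\mathbf T_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

It can be fitted by smooth backfitting (Lee, Mammen and Park 2012) or by marginal integration, the averaging method of Linton and Nielsen (1995). Theorem 1 of Yang, Härdle and Park (2002), henceforth YHP, asserts that the integration estimator is asymptotically normal at the univariate rate. A journal version is Yang, Park, Xue and Härdle (2006). My comments on hypotheses and proofs concern the 2002 text only.

Let $h$ be the bandwidth in the direction of interest and $G$ the product of the other bandwidths. Each local fit uses about $N=nhG$ observations, but their average must be accurate to order $(nh)^{-1/2}$. Replacing the local design matrix by its mean leaves a remainder of order $1/N$, up to logarithms. Uniform linearization, the route of Kong, Linton and Xia (2010) for additive models, therefore needs at least $nhG^2\to\infty$. YHP allow $N$ to be an arbitrarily small power of $n$. They expand the inverse matrix to a correspondingly high order, which produces von Mises statistics of growing order, and they write out the bound for part of the first correction term.

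The proof below bounds the *variance* of the remainder. Deleting a short block barely changes the remainder, because matrix inversion is locally Lipschitz. An Efron–Stein type inequality then shows that the remainder is essentially constant. The same deletion evaluates that constant. The argument does not lengthen when $N$ grows slowly.

The tools have known origins. The variance inequality adapts the usual martingale proof of the inequality of Efron and Stein (1981). Mohri and Rostamizadeh (2010) delete neighbouring observations to study stable algorithms under mixing, and Chen, Syrgkanis and Austern (2022) use leave-one-out stability in semiparametric inference. Cattaneo and Jansson (2018) show, for other kernel-based estimators, that small bandwidths can shift the centre of the limit law.

Such a shift occurs here, even for independent data with a smooth density. The literal statement of YHP therefore cannot be proved. I prove its rate, variance and normality over their whole bandwidth range, under their assumptions and the regularity condition A7. I prove its bias formula under conditions C1–C3 in addition. Their test of constancy is not treated.

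Section 2 defines the estimator and states the limit theorems. Section 3 gives the counterexamples. Assumptions A1–A7 and the proofs are collected in the Appendix.

## 2 LIMIT THEORY FOR THE INTEGRATION ESTIMATOR

Let $d\ge2$. After relabelling, the target is $f_1(x)$ at a fixed point $x$. Write $\mathbf X_j=(X_{j1},U_j)$, let $\psi$ be the density of $(\mathbf X_j,\mathbf T_j)$, and let $\varphi_{-1}$ be that of $U_j$. The weight function $w$ has compact support $\mathcal U$.

The bandwidths are $h$ and $\mathbf g=(g_2,\dots,g_d)$. Put $G=\prod_k g_k$, $g=\max_k g_k$ and $N=nhG$. Operations involving $\mathbf g$ are coordinatewise. For kernels $K$ and $L$, the latter of order $q$, set

$$V_j=\frac{X_{j1}-x}{h},\qquad k_j(u)=\frac1N K(V_j)L\Big(\frac{U_j-u}{\mathbf g}\Big),$$

$$z(v,t)=(t_1,vt_1,\dots,v^pt_1,t_2,\dots,t_d)^T,\qquad z_j=z(V_j,\mathbf T_j).$$

Define $\hat S(u)=\sum_jk_j(u)z_jz_j^T$, the measure $\hat F=n^{-1}\sum_iw(U_i)\delta_{U_i}$, and $e_0=(1,0,\dots,0)^T$. The estimator of YHP is

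$$\hat f_1(x)=\frac1{\hat F(\mathcal U)}\int e_0^T\hat S(u)^{-1}\sum_jk_j(u)z_jY_j\;d\hat F(u). \tag{2}$$

The population counterparts are $F=E\hat F$, $\eta=F(\mathcal U)$ and

$$S(u)=\iint zz^TK(v)\psi(x,u,t)\,dv\,dt .$$

Let $a(u)=w(u)\varphi_{-1}(u)S(u)^{-1}e_0$ on $\mathcal U$, and $a=0$ elsewhere. Put

$$b=\frac{f_1^{(p+1)}(x)}{(p+1)!\,\eta}\iiint K(v)\{a(u)\cdot z\}\,v^{p+1}t_1\,\psi(x,u,t)\,dv\,du\,dt,$$

$$\tau^2=\iiint K^2(v)\{a(u)\cdot z\}^2\sigma^2(x,u,t)\,\psi(x,u,t)\,dv\,du\,dt .$$

These agree with the constants in (A.14)–(A.16) of YHP. In their (A.14), $\mathbf T$ is to be drawn conditionally on $\mathbf X=(x,U)$, as in their derivation of it.

**Theorem 1** *Under assumptions A1–A7 of the Appendix, there are nonrandom $\mu_n\to0$ such that*

$$\hat f_1(x)-f_1(x)=\mu_n+\frac1{nh\eta}\sum_{j=1}^nK(V_j)\{a(U_j)\cdot z_j\}\,\sigma(\mathbf X_j,\mathbf T_j)\varepsilon_j+o_p\{(nh)^{-1/2}\},$$

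*and $\sqrt{nh}\,\{\hat f_1(x)-f_1(x)-\mu_n\}\xrightarrow{\mathcal L}\mathcal N(0,\tau^2/\eta^2)$.*

It remains to identify $\mu_n$. Let $\mathcal X$ be the compact neighbourhood of $\{x\}\times\mathcal U$ in A7, and define

$$M(\mathbf x)=\int tt^T\psi(\mathbf x,t)\,dt,$$

$$\omega(s)=\sup_{\mathbf x,\mathbf x'\in\mathcal X,\ |\mathbf x-\mathbf x'|_\infty\le s}\int(1+|t|^4)\,|\psi(\mathbf x,t)-\psi(\mathbf x',t)|\,dt,$$

$$\pi_n=h^{-1}\max_{i\ne j}P\big(|V_j|\le1,\ \mathbf X_j\in\mathcal X,\ |U_i-U_j|\le2\mathbf g\big).$$

Assumptions A4 and A7 give $\pi_n=O(1)$. They also give $\omega(s)\to0$ as $s\to0$, by equicontinuity for bounded $t$ and the moment bound for large $t$. The further conditions are these.

**C1:** *The derivatives of $M(x',u)$ in $u$ up to order $q-2$ are bounded and Lipschitz in $u$, uniformly on $\mathcal X$.*

**C2:** *$g\{g+\omega(g)\}=o(\sqrt{nh}\,G)$.*

**C3:** *$\pi_n=O(n^{-c}\,nhG^2)$ for some $c>0$.*

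**Theorem 2** *Under A1–A7 and C1–C3, $\mu_n=h^{p+1}b+o(h^{p+1})$. Consequently*

$$\sqrt{nh}\,\{\hat f_1(x)-f_1(x)-h^{p+1}b\}\xrightarrow{\mathcal L}\mathcal N(0,\tau^2/\eta^2). \tag{3}$$

Statement (3) is the conclusion of YHP's Theorem 1. The three conditions often follow from the other assumptions.

- C1 is contained in A4 when $q=2$.
- C2 and C3 both hold when $nhG^2\ge n^c$ for some $c>0$.
- C2 holds for all admissible bandwidths when $d=2$. If $\omega(s)=O(s)$, it also holds when $q=2$, and when $d\le5$ and the $g_k$ are equal.
- C3 holds for all admissible bandwidths when $\pi_n=O(G)$. This is so for independent data, and whenever the vectors $(X_{j1},U_i-U_j)$, $i\ne j$, have uniformly bounded densities. No joint density of $(\mathbf X_i,\mathbf X_j)$ is needed, so overlapping lags are not excluded.

## 3 THREE COUNTEREXAMPLES

**Theorem 3** *For each of C1–C3 there is a model satisfying A1–A7 and the other two conditions in which the left side of (3) tends to infinity in absolute value, in probability.*

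In all three models $x=0$, $f_1=0$, $\sigma=1$ and $h=n^{-1/(2p+3)}$, so $b=0$. The errors are symmetric random signs. The coordinates of $\mathbf X$ are independent, each with a smooth, positive, Lipschitz density equal to 1 on $[-1/3,1/3]$. The weight $w$ is the indicator of $[0,1/4]^{d-1}$. On $[-1,1]$ put

$$K(v)=\tfrac34(1-v^2),\qquad L_4(v)=\tfrac{15}{32}(3-10v^2+7v^4).$$

The kernel $L_4$ has order four.

**Example 1 (a rough design; C1 fails).** The data are independent, with $d=2$, $p=3$, $L=L_4$, $g=h^{5/4}$ and $f_2(u)=u$. Given $\mathbf X$, the vector $\mathbf T$ is centred normal with unit variances and correlation $\min(|U|,1/2)$. Then $|\mu_n|\asymp g^3=h^{15/4}\gg h^4$.

**Example 2 (small windows; C2 fails).** The data are independent, with $d=3$, $p=3$, $L=L_4\otimes L_4$, $\mathbf g=(h^{5/4},h^6)$, $f_2(u)=u^2$ and $f_3=0$. The vector $\mathbf T$ is independent of $\mathbf X$ and has a smooth bounded density. Its moments up to order four are those of $\mathcal N(0,I_3)$, except that $\theta=ET_1T_2^3\ne0$. To obtain such a density, add to the normal density a small, smooth, compactly supported function orthogonal to every monomial of degree at most four except $t_1t_2^3$. Then $|\mu_n|\asymp g^2/N=h^{13/4}\gg h^4$.

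**Example 3 (ties; C3 fails).** Let $d=2$, $p=1$, $L=K$, $g=h^3$ and $f_2=0$. Let $\mathbf T\sim\mathcal N\{(1,0)^T,I_2\}$ be independent of $\mathbf X$. If $\varepsilon_j=1$, the next design point $(\mathbf X_{j+1},\mathbf T_{j+1})$ repeats the current one. Otherwise it is drawn afresh. This stationary chain has $\beta(k)\le2^{1-k}$, and $|\mu_n|\asymp1/N=h\gg h^2$.

## APPENDIX: PROOFS

### Preliminaries

Assumptions A1–A6 restate those of YHP that concern estimation. Rescaling the bandwidths if necessary, take $K$ to be supported in $[-1,1]$ and $L$ in $[-1,1]^{d-1}$. The errors are i.i.d. with mean 0 and variance 1.

**A1:** *$K$ and $L$ are even, Lipschitz and integrate to 1. Moreover $K\ge0$, and the moments of $L$ of degrees $1,\dots,q-1$ vanish, where $q\ge2$.*

**A2:** *$(\mathbf X_i,\mathbf T_i)$ is strictly stationary and geometrically β-mixing.*

**A3:** *Each $f_s^{(p+1)}$ is bounded and continuous, and $q\le p+1$.*

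**A4:** *The density $\psi$ exists. The density of $\mathbf X$ and the function $E(\mathbf T\mathbf T^T\mid\mathbf X=\cdot)$ are Lipschitz. On $\mathcal U$, $\varphi_{-1}$ is bounded above and away from zero. The families $\sigma^2(\cdot,t)$ and $\psi(\cdot,t)$ are equicontinuous.*

**A5:** *$w\ge0$ is continuous on its compact support $\mathcal U$, which has nonempty interior.*

**A6:** *$h\asymp n^{-1/(2p+3)}$, $(nh\ln n)^{1/2}g^q\to0$, and eventually $N\ge n^c$ for some $c>0$.*

The next assumption is not in their list.

**A7:** *(a) The process $\xi_i=(\mathbf X_i,\mathbf T_i,Y_i)$ is strictly stationary and geometrically β-mixing, and $\varepsilon_i$ is independent of $(\xi_1,\dots,\xi_{i-1},\mathbf X_i,\mathbf T_i)$.*

*(b) $M(x,u)$ is nonsingular for $u\in\mathcal U$.*

*(c) For some $\delta>0$ and some compact neighbourhood $\mathcal X$ of $\{x\}\times\mathcal U$, one has $E|\varepsilon_1|^{2+\delta}<\infty$ and*

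$$\sup_{\mathbf x\in\mathcal X}\int\{|t|^r+|\sigma(\mathbf x,t)|^{2+\delta}\}\psi(\mathbf x,t)\,dt<\infty\quad\text{for every }r\ge0.$$

YHP rely on (a) when they apply mixing inequalities to $\xi_i$ and invoke the martingale limit theorem. Their constants are undefined without (b). They state no moment conditions, but their Lemma A.2 applies exponential inequalities to products of the $T_{is}$, and their Lemma A.5 uses error moments above two. Part (c) takes the place of these unstated conditions. I do not claim that it is minimal.

Throughout, $n$ is large, the positive constants $c,C$ may change, and $\gamma>0$ is arbitrarily small. By A3 and A6,

$$h^{p+1}\asymp(nh)^{-1/2},\qquad g^q=o(h^{p+1}),\qquad g=o(h).$$

A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. Borrowing a notation from random matrix theory, write $\Theta\prec s_n$ if $\|\Theta\|_r=O(n^\gamma s_n)$ for all $r<\infty$ and $\gamma>0$. Such bounds can be multiplied. They absorb logarithmic factors and maxima over polynomially many indices. If $\Theta\prec s_n\le n^C$, $W\ge0$ and $\|W\|_{1+c}\le n^C$, then

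$$E|\Theta|W\le n^\gamma s_nEW+\text{negligible}. \tag{A.1}$$

This follows by splitting at $|\Theta|=n^\gamma s_n$ and applying the inequalities of Hölder and Markov.

Put $\ell=\lceil(\ln n)^2\rceil$ and $B_j=\{i\le n:|i-j|\le\ell\}$. Making $m$ successive blocks at distances at least $\ell$ independent changes their joint law by at most $(m-1)\beta(\ell)$ in total variation (Yu 1994, Corollary 2.7). By Hölder's inequality, this changes an expectation negligibly if the integrand has $L^{1+c}$ norm at most $n^C$ under both laws. Call this step *decoupling*. In particular, $\xi_j$ can be decoupled from $(\xi_i)_{i\notin B_j}$, at a total variation cost of at most $3\beta(\ell)$.

**Lemma A.1** *Let $H_j(u)=H_n(\xi_j,u)$, with $u$ in a fixed bounded Euclidean set. Suppose that $\sup_u|H_j(u)|\prec1$, that the Lipschitz constant of $H_j$ is $\prec n^C$, and that $nP\{H_j(u)\ne0\}\le Cm$ for all $u$, where $m=m_n\ge1$. Then*

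$$\sup_u\Big|\sum_j\{H_j(u)-EH_j(u)\}\Big|\prec m^{1/2}.$$

**Proof.** By (A.1), $nE|H_j(u)|^r=O(n^\gamma m)$ for each $r\ge2$. Split the sum into residue classes modulo $\ell$ and decouple within each class. For independent centred $D_j$, the inequality of Rosenthal (1970) states that

$$E\Big|\sum D_j\Big|^r\le C_r\Big\{\Big(\sum ED_j^2\Big)^{r/2}+\sum E|D_j|^r\Big\}.$$

This gives the bound at each $u$, and hence on any net of polynomial size. The Lipschitz condition extends it to all $u$. ■

**Lemma A.2** *Let $R$ be a square integrable function of the sample. Let $R_j$ be a function of $(\xi_i)_{i\notin B_j}$ with $|R_j|\le\sum_iH_n(\xi_i)$, where $\|H_n(\xi_1)\|_{2+c}\le n^C$. Then*

$$\operatorname{var}R\le2\sum_jE(R-R_j)^2+\text{negligible}.$$

**Proof.** The operator $\Delta_j=E(\cdot\mid\xi_1,\dots,\xi_j)-E(\cdot\mid\xi_1,\dots,\xi_{j-1})$ is an orthogonal projection, so

$$\operatorname{var}R=\sum_jE(\Delta_jR)^2\le2\sum_jE(R-R_j)^2+2\sum_jE(R_j\,\Delta_jR_j).$$

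In the last expectation, decouple $(\xi_i)_{i>j+\ell}$ from $(\xi_i)_{i\le j}$. Given that future and $\xi_1,\dots,\xi_{j-1}$, the factor $R_j$ is fixed and $\Delta_jR_j$ has mean zero. ■

### Proof of main results

Write $\sigma_j=\sigma(\mathbf X_j,\mathbf T_j)$. The approximation error of the local model is

$$r_j(u)=\Big\{f_1(X_{j1})-\sum_{l=0}^p\frac{f_1^{(l)}(x)}{l!}(hV_j)^l\Big\}T_{j1}+\sum_{k\ge2}\{f_k(X_{jk})-f_k(u_k)\}T_{jk}.$$

As functions on $\mathcal U$, define

$$A_j=k_jz_jz_j^T,\qquad \zeta_j=k_jz_j(\sigma_j\varepsilon_j+r_j),\qquad \hat Z=\sum_j\zeta_j,\qquad \alpha_j=|k_j|(1+|\mathbf T_j|^2).$$

Let $I_j$ be the indicator of $\{|V_j|\le1,\ \mathbf X_j\in\mathcal X\}$, and put $W_j=I_j(1+|\sigma_j\varepsilon_j|)$. Where $k_j\ne0$, we have $I_j=1$ and $|r_j|\le Ch|\mathbf T_j|$. Thus $|A_j|\le C\alpha_j$ and $|\zeta_j|\le C\alpha_jW_j$. By A7(c), $I_j|\mathbf T_j|\prec1$ and $EW_j^2=O(h)$.

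Since $K$ is a probability density and $M(x,u)$ is positive definite, the matrices $S(u)$, $u\in\mathcal U$, form a compact set of positive definite matrices. Fix a smooth, compactly supported function $\Psi$ with $\Psi(Q)=Q^{-1}e_0$ near this set. Define

$$\nu=\Psi(\hat S)\hat F,\qquad \nu_0=\Psi(S)F,\qquad J=\int\hat Z\cdot d\nu,\qquad J_0=\int\hat Z\cdot d\nu_0 .$$

Least squares reproduces the local model. Hence, when $\hat S$ is uniformly close to $S$ and $\hat F(\mathcal U)>0$,

$$\hat f_1(x)-f_1(x)=J/\hat F(\mathcal U). \tag{A.2}$$

A superscript $B$ means that terms with indices in $B$ are omitted from $\hat S$, $\hat Z$ and $\hat F$, with normalizations unchanged. Because $\Psi$ is bounded and Lipschitz, we have the inequality of measures

$$|\nu-\nu^B|\le C\sum_{i\in B}\rho_i,\qquad \rho_i=\alpha_i\hat F+n^{-1}w(U_i)\delta_{U_i}. \tag{A.3}$$

The quantities $\hat Z$, $J$, $J_0$ and their deleted versions are bounded by $C\sum_j(1+|\mathbf T_j|^2)W_j$, whose summands are bounded in $L^{2+c}$. This supplies the moment bounds needed below for (A.1), decoupling and Lemma A.2.

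**Lemma A.3** *The following hold, with suprema over $u\in\mathcal U$, $i\le n$ and $B\in\{\emptyset,B_1,\dots,B_n\}$ understood in (i) and (ii).*

*(i) $\alpha_i\prec N^{-1}$, $\ \sum_j\alpha_j\prec1$, and $\int\alpha_i\,d(\hat F+F)\prec(nh)^{-1}$.*

*(ii) $\hat S^B-S\prec n^{-c}$ and $\int k_i\,d(\nu^B-\nu_0)\prec n^{-c}(nh)^{-1}$.*

*(iii) $E\int|\hat Z|^2d\hat F=O(n^{-c})$.*

**Proof.** The bound on $\alpha_i$ is immediate. The means of $\sum_j\alpha_j$ and $\hat S$ are $O(1)$ and $S+O(h)$. Lemma A.1, applied to $N\alpha_j$ and $NA_j$ with $m=N$, shows that the deviations from these means are $\prec N^{-1/2}$.

For bounded nonrandom $\chi$ and $\tilde L\in\{L,|L|\}$, the same lemma with $m=nG$ gives

$$\sup_{u'}\Big|\frac1G\int\tilde L\Big(\frac{u'-u}{\mathbf g}\Big)\chi(u)\,d(\hat F-F)(u)\Big|\prec(nG)^{-1/2}.$$

The corresponding expression with $F$ alone is $O(1)$. Taking $u'=U_i$ completes (i). Deleting $B$ changes the displayed expression by $O\{\ell/(nG)\}$, and changes $\hat S$ by $\prec N^{-1}$. Now (ii) follows from

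$$\nu^B-\nu_0=\{\Psi(\hat S^B)-\Psi(S)\}\hat F^B+\Psi(S)(\hat F^B-F).$$

The expectation in (iii) is $n^{-1}\sum_iE\{w(U_i)|\hat Z(U_i)|^2\}$. The terms of $\hat Z(U_i)$ indexed by $B_i$ have total $L^2$ norm $O(\ell/N)$. Remove them and decouple $U_i$. It remains to bound $E|\hat Z^{B_i}(u)|^2$ for fixed $u$. The noise terms are orthogonal by A7(a), with total variance $O(1/N)$. The other terms sum to at most $Ch\sum_j\alpha_j\prec h$. ■

The next lemma is the main step.

**Lemma A.4** *$\operatorname{var}(J-J_0)=o\{(nh)^{-1}\}$.*

**Proof.** Apply Lemma A.2 with $R=J-J_0$ and $R_j=R^{B_j}$. We have

$$R-R_j=\sum_{i\in B_j}\int\zeta_i\cdot d(\nu^{B_j}-\nu_0)+\int\hat Z\cdot d(\nu-\nu^{B_j})=:D_j+D_j'.$$

By Lemma A.3, the $i$th summand of $D_j$ is at most

$$|z_i\sigma_i\varepsilon_i|\,\Big|\int k_i\,d(\nu^{B_j}-\nu_0)\Big|+Ch\int\alpha_i\,d(\hat F+F)\le\Theta W_i,\qquad\Theta\prec\frac{n^{-c}}{nh}.$$

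Since $EW_i^2=O(h)$, (A.1) gives $\sum_jED_j^2=O\{\ell^2n^{\gamma-2c}/(nh)\}=o\{(nh)^{-1}\}$.

Next, $\rho_i(\mathcal U)\prec(nh)^{-1}$ and $\sum_i\rho_i=(1+\sum_i\alpha_i)\hat F$. By (A.3) and the Cauchy–Schwarz inequality,

$$\sum_jD_j'^2\le C\ell^2\sum_i\rho_i(\mathcal U)\int|\hat Z|^2d\rho_i\le\Theta'\int|\hat Z|^2d\hat F,\qquad\Theta'\prec\frac1{nh}.$$

The expectation is $o\{(nh)^{-1}\}$ by (A.1) and Lemma A.3(iii). ■

**Proof of Theorem 1.** Put $\mu_n=EJ/\eta$, which tends to zero by Lemma A.3(iii). Lemma A.1 gives $\hat F(\mathcal U)-\eta\prec n^{-1/2}$. By Lemma A.3(ii), (A.2) holds with probability tending to one. Lemma A.4 now yields

$$\hat f_1(x)-f_1(x)=\mu_n+(J_0-EJ_0)/\eta+o_p\{(nh)^{-1/2}\}.$$

The measure $\nu_0$ has the bounded density $a$. With $a_{\mathbf g}(u)=\int L(y)a(u-\mathbf gy)\,dy$, it follows that

$$J_0=\frac1{nh}\sum_jK(V_j)\{a_{\mathbf g}(U_j)\cdot z_j\}\sigma_j\varepsilon_j+\frac1n\sum_jH_n(\xi_j),\qquad|H_n(\xi_j)|\le CI_j|\mathbf T_j|^2.$$

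After centring, the second term is $\prec h(nh)^{-1/2}$, by Lemma A.1 with $m=nh$. Replacing $a_{\mathbf g}$ by $a$ in the first term makes a centred error with variance at most $C\|a_{\mathbf g}-a\|_{L^2}^2/(nh)$. This is $o\{(nh)^{-1}\}$, since translation is continuous in $L^2$. The expansion follows.

A martingale difference array adapted to one filtration has limit $\mathcal N(0,\tau^2)$ if its summed conditional variances tend to $\tau^2$ in probability and Lyapunov's condition holds (Hall and Heyde 1980, Corollary 3.1). Use the filtration generated by $(\xi_1,\dots,\xi_j,\mathbf X_{j+1},\mathbf T_{j+1})$. The conditional variances are $Q_j/(nh)$, where $Q_j=K^2(V_j)\{a(U_j)\cdot z_j\}^2\sigma_j^2$. By A7(c), $EQ_j^{1+c}=O(h)$, which gives Lyapunov's condition.

Substitute $X_{j1}=x+hv$ in $EQ_j/h$. The integrating measures converge in total variation because $\omega(h)\to0$. The integrands converge pointwise by A4 and have bounded $(1+c)$th moments. Hence $EQ_j/h\to\tau^2$.

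Finally, truncate $Q_j$ at $(nh)^{1/4}$. This changes $\sum_jQ_j$ by $o(nh)$ in $L^1$, and by Lemma A.1 the truncated sum deviates from its mean by $\prec(nh)^{3/4}$. Thus $(nh)^{-1}\sum_jQ_j\to\tau^2$ in probability. ■

To evaluate the centre, put $\bar Z=E\hat Z$. For a nonrandom matrix $Q$, define

$$\lambda(Q,u)=nE\big[\{\Psi(Q+A_1(u))-\Psi(Q)\}\cdot\zeta_1(u)\big],$$

and set

$$\Lambda_n=\frac1n\sum_jE\int\lambda\{\hat S^{B_j}(u),u\}\,d\hat F^{B_j}(u).$$

**Lemma A.5** *Under A1–A7,*

$$EJ=\int\bar Z\cdot d\nu_0+\Lambda_n+O\Big(n^{-c}\int|\bar Z|\,dF+\frac{n^\gamma\pi_n^{1/2}}N\Big)+o(h^{p+1}).$$

**Proof.** In the $j$th term of $EJ=\sum_jE\int\zeta_j\cdot d\nu$, delete $B_j\setminus\{j\}$ from $\nu$. The measure $\rho_i$ is supported within $\mathbf g$ of $U_i$, and $\zeta_j$ within $\mathbf g$ of $U_j$. By (A.3) and Lemma A.3(i), the integral changes by at most

$$\Theta W_j\sum_{i\in B_j\setminus\{j\}}1\{|U_i-U_j|\le2\mathbf g\},\qquad\Theta\prec(nhN)^{-1}.$$

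By the Cauchy–Schwarz inequality, $W_j$ times each indicator has mean $O(h\pi_n^{1/2})$. By (A.1), the total cost is $O(n^\gamma\pi_n^{1/2}/N)$ plus a negligible term.

The remaining measure is

$$\Psi(\hat S^{B_j}+A_j)\{\hat F^{B_j}+n^{-1}w(U_j)\delta_{U_j}\}.$$

Decouple $\xi_j$ and integrate it out. At the atom $U_j$, the noise term has mean zero and $|r_j(U_j)|\le Ch^{p+1}|\mathbf T_j|$. These atoms therefore contribute $O(h^{p+2}/N)$ in all. The rest is

$$\Lambda_n+\frac1n\sum_jE\int\bar Z\cdot\Psi(\hat S^{B_j})\,d\hat F^{B_j}.$$

Replace $\hat S^{B_j}$ by $S$ using Lemma A.3(ii) and (A.1), and note that $E\hat F^{B_j}=(1-|B_j|/n)F$. ■

**Proof of Theorem 2.** Substitute $\mathbf X_1=(x+hv,u+\mathbf gy)$ and $\mathbf T_1=t$, and write $r$ for the resulting value of $r_1(u)$. Then

$$\bar Z(u)=\iiint K(v)L(y)\,z\,r\,\psi(x+hv,u+\mathbf gy,t)\,dv\,dy\,dt. \tag{A.4}$$

The part of $r$ due to $f_1$ is $h^{p+1}\{f_1^{(p+1)}(x)v^{p+1}/(p+1)!+o(1)\}t_1$. For $k\ge2$, integration over $t$ leaves $f_k(u_k+g_ky_k)-f_k(u_k)$ multiplied by an entry of $M(x+hv,u+\mathbf gy)$. By A3 and C1, this product is a polynomial in $y$ of degree below $q$ with no constant term, plus $O(g^q)$. The polynomial integrates to zero against $L$. Hence $\bar Z=O(h^{p+1})$ uniformly, and

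$$\int\bar Z\cdot d\nu_0=\eta\,b\,h^{p+1}+o(h^{p+1}).$$

The formula for $\lambda(Q,u)$ is (A.4) with the integrand multiplied, as an inner product, by

$$\Psi\{Q+N^{-1}K(v)L(y)zz^T\}-\Psi(Q). \tag{A.5}$$

This factor is even in $y$, and is $O(|t|^2/N)$ uniformly in $Q$. Also

$$r=\sum_{k\ge2}g_ky_kf_k'(u_k)t_k+O\{(h^{p+1}+g^2)|t|\}.$$

The sum is odd in $y$, so its contribution vanishes once $\psi$ is evaluated at $(x+hv,u,t)$. That replacement costs $O\{g\omega(g)/N\}$. Therefore

$$\Lambda_n=O\big[\{h^{p+1}+g^2+g\omega(g)\}/N\big].$$

Since $Nh^{p+1}\asymp\sqrt{nh}\,G$, C2 makes this $o(h^{p+1})$. Condition C3 does the same for $n^\gamma\pi_n^{1/2}/N$. Lemma A.5 and Theorem 1 complete the proof. ■

**Proof of Theorem 3.** In the three examples $N$ equals $h^{-27/4}$, $h^{-3/4}$ and $h^{-1}$, and $\sqrt{nh}\,g^q$ equals $h$, $h$ and $h^4$. So A6 holds, and the rest of A1–A7 holds by construction. C1 holds in Examples 2 and 3 because $M$ is constant near $\{0\}\times\mathcal U$. C2 holds in Examples 1 and 3 because $d=2$. C3 holds in Examples 1 and 2 by independence. By Theorem 1, it suffices to verify the stated orders of $\mu_n=EJ/\eta$.

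*Example 1.* Formula (A.4) gives $\bar Z(u)=g^2\kappa(u/g)S(0)e_0$, where $\kappa(s)=\int yL_4(y)|s+y|\,dy$. This function vanishes for $s\ge1$, and

$$\int_0^1\kappa(s)\,ds=\int yL_4(y)\big(y+\tfrac12+y^21_{\{y<0\}}\big)\,dy=\tfrac5{256}.$$

Also $S(u)=S(0)+O(u)$ and $\Lambda_n=O(1/N)$. Lemma A.5 gives $EJ\sim5g^3/256$.

*Example 2.* Here $r=(2u_2gy_2+g^2y_2^2)t_2$, so $\bar Z=0$. By symmetry, only the term $g^2y_2^2t_2$ contributes to $\lambda$. Put $\mathbf p(v)=(1,v,v^2,v^3)^T$ and $\Gamma=\int\mathbf p\mathbf p^TK$, so that $S=\operatorname{diag}(\Gamma,1,1)$.

The function $Ng^{-2}\lambda(Q,u)$ is bounded and does not depend on $u$. Differentiate $\Psi$ in (A.5) and use dominated convergence. As $n\to\infty$ and $Q\to S$, this function tends to

$$-\int y_2^2L^2\,dy\int K^2\,E\{(e_0^TS^{-1}z)(z^TS^{-1}z)T_2\}\,dv=-\theta\int y_2^2L^2\,dy\int K^2\,e_0^T\Gamma^{-1}\mathbf p\,dv,$$

where $z=z(v,\mathbf T)$. For a polynomial $P$ of degree at most three, $\int PK\,e_0^T\Gamma^{-1}\mathbf p\,dv=P(0)$. The last integral is thus $K(0)=3/4$, and the limit is nonzero. Lemmas A.3(ii) and A.5 give $|EJ|\asymp g^2/N$.

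*Example 3.* Here $E\hat S=S=\operatorname{diag}(2,2/5,1)$ and $E\hat Z=0$. By Lemma A.1, both $\hat S-S$ and $\hat Z$ are $\prec N^{-1/2}$. Put $H=\Psi(\hat S)\cdot\hat Z$. Deleting $B_i$ changes $H$ uniformly by at most $\Theta\sum_{j\in B_i}I_j$, with $\Theta\prec1/N$. This bound has mean $o(1/N)$. Deleting $B_i$, decoupling $U_i$ and restoring $B_i$ therefore gives $EJ=\int EH\,dF+o(1/N)$. By Taylor's theorem,

$$EH=-e_0^TS^{-1}\sum_{i,j}E\{(A_i-EA_i)S^{-1}\zeta_j\}+o(1/N).$$

Terms with $i\le j$ vanish. For $i>j$, the design point at time $i$ is a fresh draw unless $\varepsilon_j=\dots=\varepsilon_{i-1}=1$. The term is then $2^{j-i}E\{(A_j-EA_j)S^{-1}k_jz_j\}$. Summing gives, uniformly on $\mathcal U$,

$$N\,EH\to-\tfrac12\int L^2\,dy\int K^2\,E(T_1\,z^TS^{-1}z)\,dv.$$

This limit is negative because $ET_1^3=4$ and $ET_1T_2^2=1$. Hence $|EJ|\asymp1/N$. ■
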